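# On Doubly Robust Maximum Likelihood and Bayesian Estimation for the Relative Risk and Risk Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators are usually computed in stages, because a joint fit lets a wrong outcome model corrupt the propensity score. We ask whether one finite-dimensional likelihood can be doubly robust when the propensity model is logistic. For the conditional relative risk and risk difference, it can. Under known boundedness, positivity and non-collinearity bounds, we construct a likelihood, depending on the observed covariates and on random labels, whose maximizer and posterior are consistent if either nuisance model is correct. When both are correct and the maximum is nondegenerate, the estimator is efficient and credible intervals are asymptotically valid. We also prove two impossibility results for smooth additive criteria with a nondegenerate maximum. For marginal effects, double robustness requires at least as many parameters as the propensity covariates have values. For conditional effects with a continuous propensity covariate, it requires working laws that violate the effect model, if the fitted coefficient is to be reported.

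## 1 Introduction

Let $A$ be a binary exposure, $Y$ a binary outcome and $V$ a vector of covariates. Write $p_a(V)=P(Y=1\mid A=a,V)$ and $\pi(V)=P(A=1\mid V)$. We measure the effect of $A$ by the relative risk (RR) or the risk difference (RD), on the scales

$$
\theta(V)=\log\{p_1(V)/p_0(V)\}\qquad\text{or}\qquad \theta(V)=\operatorname{arctanh}\{p_1(V)-p_0(V)\}.
$$

Richardson, Robins and Wang (2017) showed that $\theta$ and the log odds product $\phi=\operatorname{logit}p_0+\operatorname{logit}p_1$ map the open unit square diffeomorphically onto $\mathbb R^2$. For known vector functions $W,Z,X$ of $V$, they studied the models

$$\theta(V)=\alpha^TW,\tag{1.1}$$

$$\phi(V)=\beta^TZ,\tag{1.2}$$

$$\operatorname{logit}\pi(V)=\gamma^TX.\tag{1.3}$$

Their parameterization removes three of the four defects that they identified in log-binomial and linear probability regression. The fourth remains: the maximum likelihood estimator (MLE) of $\alpha$ is generally inconsistent when (1.2) is wrong. They therefore turned to an estimating equation with preliminary fits plugged in. Its solution is *doubly robust*, that is, consistent in the *union model*, where (1.1) and at least one of (1.2) and (1.3) hold.

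Is it necessary to leave the likelihood? Adding a function of the fitted propensity score to the outcome regression gives double robustness (Scharfstein et al., 1999; Bang and Robins, 2005; van der Laan and Rubin, 2006). These methods fit the propensity score first. In a joint fit, the outcomes pull $\gamma$ towards values that repair the outcome model. This is known as *feedback* (Zigler et al., 2013). If the outcome model is instead unlinked from the propensity score, likelihood inference ignores the propensity score altogether (Robins and Ritov, 1997; Robins et al., 2015).

Existing Bayesian proposals accordingly modify the procedure. They cut the feedback (McCandless et al., 2010), use weighting or moment-based likelihoods (Saarela et al., 2016; Yiu et al., 2020), or put a preliminary propensity estimate into the prior (Ray and van der Vaart, 2020; Breunig et al., 2025). To our knowledge, it has not been determined whether some other joint likelihood could avoid the difficulty. We prove the following.

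**(I) A doubly robust likelihood exists for conditional effects.** Under the bounds (2.1) below, models (1.1)–(1.3) can be embedded in a smooth model of fixed dimension whose global MLE of $\alpha$ is doubly robust. So is the posterior, for any fixed positive continuous prior density. The model depends on the observed covariates and on random labels, and is fixed before any exposure or outcome is seen. When both nuisance models hold and the maximum is nondegenerate, the MLE attains the semiparametric bound.

**(II) None exists for marginal effects unless $X$ has finite support.** A smooth likelihood, penalized likelihood or additive loss with a nondegenerate maximum needs at least as many parameters as $X$ has support points.

**(III) No choice of nuisance parameter achieves (I).** Suppose that a component of $X$ is continuous and that every working law obeys (1.1). Under the same smoothness and nondegeneracy conditions, the fitted coefficient is not doubly robust, however the nuisance model depends on $\gamma$.

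Results (II) and (III) are related to work on which functionals can be obtained by minimizing an expected loss (Frongillo and Kash, 2021; Fissler and Hoga, 2024). Here we allow arbitrary auxiliary parameters and require the correct answer only when (1.3) holds.

Section 2 specifies the likelihood and Section 3 states its properties. Section 4 contains the impossibility results, and Section 5 discusses limitations. All proofs are in the supplementary materials that follow the references.

## 2 Likelihood specification

We observe $n$ independent copies of $(V,A,Y)$. In Sections 2 and 3, (1.1) holds with true value $\dot\alpha$. We assume that, for a known $c\in(0,1/2)$,

$$
|X|,|Z|\le 1/c,\qquad E[XX^T],\,E[ZZ^T]\succ c\,\mathrm{Id},\qquad \pi,p_0,p_1\in[c,1-c].\tag{2.1}
$$

We take $W$ to be a subvector of $X$; enlarging $X$ only enlarges the union model. When convenient we pad $\alpha$ with zeros, so that $\alpha^TW=\alpha^TX$. Let $\iota=1$ for the RR and $\iota=0$ for the RD.

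Let $F$ be the covariate distribution, and write $F[f]=\int f\,dF$. We describe the model in terms of $F$. The analyst substitutes the empirical distribution $F_n$, which satisfies the moment bounds in (2.1) with probability tending to one.

Put $\Lambda(x)=\log(1+e^x)$ and $\pi_\gamma=\operatorname{expit}(\gamma^TX)$. Let $\gamma^*$ maximize

$$L(\gamma)=\gamma^TE[AX]-F[\Lambda(\gamma^TX)].$$

This is the true coefficient when (1.3) holds. Since $L(\gamma)\le-cF[|\gamma^TX|]\le-c^3|\gamma|$ and $L(0)=-\log2$, the norm of $\gamma^*$ is bounded in terms of $c$. The same holds for $\dot\alpha$, and for the true $\beta$ when (1.2) is correct. Fix $R\ge1$ strictly larger than these bounds.

The parameter is $\xi=(\gamma,\vartheta)$, where $\vartheta=(\alpha',\beta',\sigma',\sigma,z)$ and $z=(z_1,z_2)$. It ranges over

$$\Xi=\{|\gamma|,|\alpha'|,|\beta'|\le R,\quad|\sigma|,|\sigma'|\le3R,\quad|z|\le1\}.$$

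Let $\widetilde W$ be a basis for the span of the products $W_jX_k$, and define

$$t=\gamma^TX,\qquad s=\sigma^TX,\qquad s'=\sigma'^TX,\qquad \epsilon=z_1^TW,\qquad b=z_2^T\widetilde W.$$

We use a large constant $M$ and then a small constant $\kappa>0$. Bounds written $O(\cdot)$ are uniform over $\Xi$ and over laws satisfying (2.1). They may depend on $M$ but not on $\kappa$.

***The outcome model.*** Let $p_0',p_1'$ be the risks given by (1.1) and (1.2) at $(\alpha',\beta')$. For the RR and RD respectively, put

$$
\omega=\frac1{1-p_0'+e^{-s'}(1-p_1')},\qquad
\omega=\frac{1-(p_1'-p_0')^2}{p_0'(1-p_0')+e^{-s'}p_1'(1-p_1')}.
$$

The working risks are $q_a=\operatorname{expit}\eta_a$, where

$$
\begin{aligned}
\eta_0&=\operatorname{logit}p_0'+\kappa\omega\{\kappa(b-\epsilon)-(\iota-\kappa\epsilon)(s-s')\},\\
\eta_1&=\operatorname{logit}p_1'+\kappa\omega\{\iota e^{-s'}-(\iota-\kappa\epsilon)e^{-s}\}.
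\end{aligned}\tag{2.2}
$$

They do not involve $\gamma$. Let $\theta_q$ be the effect computed from $(q_0,q_1)$.

Let $D_j$ denote differentiation in the direction of $z$ that changes $\epsilon$ by $W_j$ and $b$ by $-W_j(s-s')$, and let $D$ be the vector of the $D_j$. With $(\nu_0,\nu_1)=(-1,e^{-s})$, direct calculation gives

$$
\partial_\sigma\eta_a=\kappa(\iota-\kappa\epsilon)\,\omega X\nu_a,\qquad D\eta_a=\kappa^2\omega W\nu_a.\tag{2.3}
$$

These identities are the reason for choosing (2.2). Let $J(\vartheta)=E[Y\eta_A-\Lambda(\eta_A)]$ be the expected outcome log-likelihood. If each $\eta_a$ changes at rate $f\nu_a$, then $J$ changes at rate $F[fr]$, where

$$
r=\pi e^{-s}(p_1-q_1)-(1-\pi)(p_0-q_0).\tag{2.4}
$$

At $s=\operatorname{logit}\pi+\iota\theta$, the unknown baseline risk cancels from $r$. The feedback can then be computed from the parameters, and offset by a penalty $\Pi$. We now define $\Pi$ and the parameter of interest $\alpha(\xi)$.

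***The risk difference.*** A superscript $\circ$ denotes evaluation at $\sigma=\gamma$. Let $\rho$ be a smooth function that equals $\tanh$ on $[-R/c,R/c]$ and whose derivative lies between two positive constants. Define $\alpha=\alpha(\xi)$ and $G$ by

$$
F\big[W\omega(1-\pi_\gamma)\{\rho(\alpha^TW)-(q_1^\circ-q_0^\circ)\}\big]=M\,D^\circ|z|^4,\tag{2.5}
$$

$$
G=-F\big[X\epsilon\,\omega(1-\pi_\gamma)\{\rho(\alpha^TW)-(q_1^\circ-q_0^\circ)\}\big].
$$

The left side of (2.5) is the gradient of a strongly convex function of $\alpha$, so the solution is unique and smooth. Neither $\alpha$ nor $G$ involves $\sigma$. Set

$$
\Pi=\kappa|\sigma'-\gamma|^2+\kappa|\sigma-\gamma|^2+\kappa^2G^T(\sigma-\gamma)+M\kappa^2|z|^4.\tag{2.6}
$$

At $z=0$ we have $\alpha=\alpha'$, so both $\epsilon$ and the expression in braces vanish. Taylor's formula gives $G=\mathcal G\,(z\otimes z)$ for a smooth bounded matrix $\mathcal G$. For small $\kappa$, therefore, $\Pi=\kappa|u|^2$ with

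$$
u=\Big(\sigma'-\gamma,\ \ \sigma-\gamma+\tfrac\kappa2G,\ \ \sqrt\kappa\,\big(M\,\mathrm{Id}-\tfrac\kappa4\mathcal G^T\mathcal G\big)^{1/2}(z\otimes z)\Big).
$$

***The relative risk.*** Put $B=F[\pi_\gamma\Lambda(\eta_1)+(1-\pi_\gamma)\Lambda(\eta_0)]$. By (2.3),

$$
\kappa^{-1}\partial_\sigma B=F\big[X\omega(1-\kappa\epsilon)(1-\pi_\gamma)\,q_0\,(e^{t+\theta_q-s}-1)\big].\tag{2.7}
$$

The right side is smooth at $\kappa=0$. There it has a negative definite derivative in $\sigma$ and vanishes at $\sigma=\gamma+\alpha'$. Hence, for small $\kappa$, $B/\kappa$ is uniformly strongly concave in $\sigma$, with a smooth interior maximizer $\sigma^\circ=\gamma+\alpha'+O(\kappa)$. A superscript $\circ$ now denotes evaluation at $\sigma^\circ$. Set

$$
\Pi=\kappa|\sigma'-\gamma-\alpha'|^2+(B^\circ-B)+M\kappa^2|z|^4,\tag{2.8}
$$

and define $\alpha=\alpha(\xi)$ by the linear equation

$$
F\big[W\omega(1-\pi_\gamma)\,q_0\,\{\alpha^TW-(s-t)\}\big]=(1-\kappa)\,D\big(\kappa^{-2}B^\circ+M|z|^4\big).\tag{2.9}
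$$

Taylor's formula gives $B^\circ-B=\kappa(\sigma-\sigma^\circ)^TQ(\sigma-\sigma^\circ)$, with $Q$ smooth and uniformly positive definite. Thus $\Pi=\kappa|u|^2$ again, now with

$$u=\big(\sigma'-\gamma-\alpha',\ \ Q^{1/2}(\sigma-\sigma^\circ),\ \ \sqrt{M\kappa}\;z\otimes z\big).$$

For both effect measures, $u$ and its derivatives are $O(1)$. Let $m$ be the length of $u$.

***The exposure model.*** We build the penalty into a normalized model for $A$. Put $I(\gamma)=F[\pi_\gamma(1-\pi_\gamma)XX^T]$ and

$$
\delta=-I(\gamma)^{-1}\partial_\gamma\Pi=\kappa Cu,\qquad C=-2I(\gamma)^{-1}(\partial_\gamma u)^T.
$$

Let $\bar I=\int_0^1(1-x)I(\gamma+x\delta)\,dx$. For small $\kappa$ we may define

$$
\tilde u=\sqrt\kappa\,(\mathrm{Id}-\kappa C^T\bar IC)^{1/2}u,\qquad\text{so that}\qquad|\tilde u|^2=\Pi-\delta^T\bar I\delta.\tag{2.10}
$$

With $\tilde t=(\gamma+\delta)^TX$, the function

$$\chi(y)=F\big[\tfrac12\Lambda(\tilde t+y)+\tfrac12\Lambda(\tilde t-y)-\Lambda(\tilde t)\big]$$

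is even and unbounded, with $\chi(0)=0$ and $\chi''>0$. Therefore $y\mapsto\operatorname{sign}(y)\sqrt{\chi(y)}$ is a smooth diffeomorphism of $\mathbb R$. Let $y_j$ be the point that it sends to $\sqrt m\,\tilde u_j$.

Give each subject a label $(K,\varsigma)$, drawn uniformly from $\{1,\dots,m\}\times\{-1,1\}$ independently of the data and of the other labels. The working exposure model is

$$
\operatorname{logit}P_\xi(A=1\mid V,K,\varsigma)=\tilde t+\varsigma y_K.
$$

The log-likelihood of one subject is thus

$$
\ell_\xi=A(\tilde t+\varsigma y_K)-\Lambda(\tilde t+\varsigma y_K)+Y\eta_A-\Lambda(\eta_A).\tag{2.11}
$$

Two features of this model deserve mention. First, it is an ordinary probability model. Given the covariates and labels, subjects are independent and each contributes two Bernoulli factors. The number of parameters is at most $3d_X+2d_W+d_Z+d_Xd_W$, where $d_X$ is the length of $X$, and similarly for $W$ and $Z$.

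Second, it contains the original model. Call $\xi$ a *base point* if $z=0$ and $\sigma=\sigma'=\gamma+\iota\alpha'$. At a base point $u$, $\delta$ and $y$ vanish, $q_a=p_a'$ and $\alpha(\xi)=\alpha'$. Then (2.11) is the log-likelihood of (1.1)–(1.3).

## 3 Likelihood-based estimation

Our main result concerns the global maximum of the expected log-likelihood. The incorrect nuisance model need not be close to the truth.

**Theorem 3.1.** *There are constants $M$ and $\kappa$, depending only on $c$ and the functions $W,Z,X$, such that the following holds. For every law in the union model that satisfies (2.1), every maximizer $\xi\in\Xi$ of $E[\ell_\xi]$ has*

$$\gamma=\gamma^*\qquad\text{and}\qquad\alpha(\xi)=\dot\alpha.$$

Now construct the model and the function $\alpha(\cdot)$ from $F_n$. Let $\widehat\xi$ be any maximizer of the likelihood over $\Xi$, and put $\widehat\alpha=\alpha(\widehat\xi)$. Take any fixed prior with a positive continuous density on $\Xi$.

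We call a criterion *regular* at a law if its expectation has a unique maximizer, which is interior and has a nonsingular Hessian. This is the usual condition for a possibly misspecified likelihood (White, 1982).

**Theorem 3.2.** *Let the true law lie in the union model and satisfy (2.1).*

*(a) The estimator $\widehat\alpha$ is consistent, and the posterior probability of every neighborhood of $\dot\alpha$ tends to one in probability.*

*(b) If the likelihood is regular at the true law, then $\sqrt n(\widehat\alpha-\dot\alpha)$ is asymptotically normal with mean zero.*

*(c) Suppose in addition that both (1.2) and (1.3) hold. Let $S^*$ be the efficient score in the model that assumes only (1.1), and put $\mathcal I=E[S^*S^{*T}]$. Then $\widehat\alpha$ has influence function $\mathcal I^{-1}S^*$, and the posterior law of $\sqrt n(\alpha-\widehat\alpha)$ converges weakly to $N(0,\mathcal I^{-1})$ in probability.*

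**Remark 3.1.** Regularity is not a vacuous condition. In part (c) it holds, for example, if $\widetilde W$ is linearly independent under $F$ and some component of $X$ outside $W$ has a nonzero coefficient and a conditional density given the rest of $(X,Z)$. This is verified in the supplementary materials. When one nuisance model is wrong, we do not claim that credible intervals have their nominal coverage.

**Remark 3.2.** There is no conflict with Robins and Ritov (1997), because our two factors share parameters. The outcome parameters enter the exposure factor, which as a result imposes the penalty $\Pi(\gamma^*,\vartheta)$ although $\gamma^*$ is unknown. For the RR, $\operatorname{logit}\pi+\theta$ is the log odds of exposure among cases, the identity behind case-only designs (Piegorsch et al., 1994).

## 4 Limits of likelihood-based estimation

Fix $F$, and suppose that $X$ and $W$ are bounded. Let $\Xi$ now be any compact subset of $\mathbb R^k$. An *additive criterion* is a family

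$$m_\xi(A,Y,V)=Y\eta_{\xi,A}(V)+h_{\xi,A}(V)$$

that is continuous on $\Xi$, and smooth in its interior, as a map into the essentially bounded functions. Every function of $(A,Y,V)$ has this form. The family may depend on $F$.

The definition covers joint log-likelihoods with arbitrary parameter sharing, penalized log-likelihoods and general losses. It also covers (2.11), averaged over the labels. For a log-likelihood, $\eta_{\xi,a}$ is the logit of the working risk.

Let $P_0$ satisfy (1.3) and have risks bounded away from 0 and 1. We consider laws with covariate distribution $F$, and measure distance by the supremum norm of their conditional probabilities. If the criterion is regular at $P_0$, it is regular at every nearby law $P$. Its maximizer $\xi(P)$ is the limit of the estimator, and the point at which the posterior concentrates under a fixed positive prior (Berk, 1966).

We first drop (1.1). Let $\psi$ be the marginal risk difference $F[p_1]-F[p_0]$ or the marginal relative risk $F[p_1]/F[p_0]$.

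**Theorem 4.1.** *Suppose that the support of $X$ has more than $k$ points and that the criterion is regular at $P_0$. Then every neighborhood of $P_0$ contains laws $P$ and $P'$ that satisfy (1.3) and have*

$$\xi(P)=\xi(P'),\qquad\psi(P)\ne\psi(P').$$

Thus no function of the limiting fit and of $F$ recovers $\psi$ whenever the propensity model is correct.

**Remark 4.1.** The bound has the right order. If $X$ has $N$ support points, add to the logit of the outcome model one free intercept for each value of $(A,X)$. Under (1.3), the $2N$ new score equations give $E[p_a-q_a\mid X]=0$, so the standardized fitted risks are consistent.

The next theorem returns to conditional effects. It shows that the departure of (2.2) from the effect model cannot be avoided by a better choice of nuisance parameter.

**Theorem 4.2.** *Suppose that $P_0$ also satisfies (1.1), that $F[WW^T]$ is nonsingular, and that some component of $X$ has a distribution without atoms. Let the criterion be regular at $P_0$. Suppose that, for every $\xi$, the risks $\operatorname{expit}\eta_{\xi,a}$ satisfy (1.1) with some coefficient $a(\xi)$. Then every neighborhood of $P_0$ contains a law $P$ satisfying (1.1) and (1.3) for which $a(\xi(P))$ differs from the true coefficient.*

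## 5 Discussion

Double robustness and full likelihood inference are compatible for the conditional RR and RD. The effect model leaves only one unknown function among the two risks. The logits therefore have a direction $(\nu_0,\nu_1)$ in which the expected score does not involve that function, and our outcome model responds to the propensity score in that direction. For marginal effects both risks are unknown, and no such direction exists.

The construction is an existence result. Its constants are not optimized, its parameter space is compact, and we have not studied its behavior in finite samples. We do not know whether the dependence on $F_n$ and on the labels can be removed. The impossibility results concern fixed, smooth, regular criteria. They do not cover sieves, or weights that diverge with $n$ so as to imitate a two-stage fit.

---

# Supplementary Materials

## S1 Proof of Theorem 3.1

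By (2.2), replacing $z$ by 0 changes each $\eta_a$ by at most $C_0\kappa^2$, where $C_0$ depends on neither $M$ nor $\kappa$. Take $M=2C_0+1$, and then take $\kappa$ small enough for Section 2 and for the steps below.

***Reduction to a penalized outcome likelihood***

The sign $\varsigma$ is independent of $(A,V,K)$. By the definition of the $y_j$, the first two terms of (2.11) have expectation $L(\gamma+\delta)-|\tilde u|^2$. Taylor's formula gives $L(\gamma+\delta)=L(\gamma)+\delta^T\nabla L(\gamma)-\delta^T\bar I\delta$. Using (2.10),

$$E[\ell_\xi]=L(\gamma)+\delta^T\nabla L(\gamma)-\Pi(\gamma,\vartheta)+J(\vartheta).$$

Since $\nabla L(\gamma^*)=0$, we have $\nabla L(\gamma)=-I(\gamma)(\gamma-\gamma^*)+O(|\gamma-\gamma^*|^2)$. The first two derivatives of $\Pi$ are $O(\kappa)$. Hence

$$
\begin{aligned}
\delta^T\nabla L(\gamma)-\Pi(\gamma,\vartheta)
&=(\partial_\gamma\Pi)^T(\gamma-\gamma^*)-\Pi(\gamma,\vartheta)+O(\kappa|\gamma-\gamma^*|^2)\\
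&=-\Pi(\gamma^*,\vartheta)+O(\kappa|\gamma-\gamma^*|^2).
\end{aligned}
$$

The function $L$ is uniformly strongly concave on $\{|\gamma|\le R\}$. For small $\kappa$ there is thus a constant $c_1>0$ such that

$$E[\ell_\xi]\le L(\gamma^*)+J(\vartheta)-\Pi(\gamma^*,\vartheta)-c_1|\gamma-\gamma^*|^2,$$

with equality at $\gamma=\gamma^*$. Every maximizer therefore has $\gamma=\gamma^*$, and its component $\vartheta$ maximizes

$$J(\vartheta)-\Pi(\gamma^*,\vartheta).\tag{S1}$$

Fix such a maximizer.

***Correct odds product model***

We have $\Pi\ge0$, and $J$ is at most its value at the true risks. Both bounds are attained at a base point. Hence our maximizer has $u=0$ and $q_a=p_a$ almost surely. In particular, $z=0$ and $q_a^\circ=p_a$. For the RD, (2.5) now gives $\alpha=\dot\alpha$.

For the RR, $\sigma=\sigma^\circ$, so (2.7) vanishes. Its exponent is $t+\theta_q-s=(\gamma^*+\dot\alpha-\sigma)^TX$. Take the inner product with $\gamma^*+\dot\alpha-\sigma$. Since $x(e^x-1)>0$ for $x\neq0$, we obtain $\sigma=\gamma^*+\dot\alpha$.

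At any $\xi$, the equation $\partial_\sigma B=0$ at $\sigma^\circ$ allows us to hold $\sigma^\circ$ fixed when differentiating $B^\circ$. With $\sigma^\circ$ fixed, $D\eta_1^\circ=\kappa^2\omega We^{-s^\circ}$ and $D\eta_0^\circ=-\kappa^2\omega W(1+s-s^\circ)$. Thus

$$
\kappa^{-2}DB^\circ=F\big[W\omega(1-\pi_\gamma)\,q_0^\circ\,\{e^{t+\theta_q^\circ-s^\circ}-1-(s-s^\circ)\}\big].\tag{S2}
$$

This vanishes at our maximizer, so (2.9) gives $\alpha=\dot\alpha$.

***Correct propensity model: relative risk***

Now $\pi=\pi_{\gamma^*}$, so $J=E[Y\eta_A]-B$. Then (S1) equals

$$E[Y\eta_A]-B^\circ-\kappa|\sigma'-\gamma^*-\alpha'|^2-M\kappa^2|z|^4.\tag{S3}$$

Only the first term involves $\sigma$. Put $s^*=(\gamma^*+\dot\alpha)^TX$, so that $\pi p_1=e^{s^*}(1-\pi)p_0$. By (2.3),

$$\frac{\partial}{\partial s}E[Y\eta_A\mid V]=\kappa(1-\kappa\epsilon)\,\omega(1-\pi)p_0\,(e^{s^*-s}-1).$$

For small $\kappa$ this has the sign of $s^*-s$. Hence $\sigma=\gamma^*+\dot\alpha$.

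Replacing $z$ by 0 changes each of the first two terms of (S3) by at most $C_0\kappa^2$. Therefore $M|z|^4\le2C_0$, and $z$ is interior. The derivative $D$ of (S3) must then vanish. By (2.3) and $s=s^*$, we have $DE[Y\eta_A]=0$. It follows that $D(B^\circ+M\kappa^2|z|^4)=0$. Since $s-t=\dot\alpha^TW$, equation (2.9) gives $\alpha=\dot\alpha$.

***Correct propensity model: risk difference***

Put $h=\sigma-\gamma^*$. At $z=0$ the risks do not involve $\sigma$. Comparing our maximizer with the point obtained by setting $z=0$ and $\sigma=\gamma^*$ gives

$$\kappa|h+\kappa G/2|^2+M\kappa^2|z|^4\le C_0\kappa^2+O(\kappa^3).$$

For small $\kappa$, both $z$ and $\sigma$ are therefore interior.

When $h=0$ we have $\pi e^{-s}=1-\pi$. Consequently (2.4) satisfies

$$r=(1-\pi)\{\rho(\dot\alpha^TW)-(q_1^\circ-q_0^\circ)\}+O(|h|).\tag{S4}$$

By (2.3) and (2.6), the first-order conditions for (S1) along $D$ and in $\sigma$ are

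$$F[W\omega r]=M\,D|z|^4+D(G^Th),\tag{S5}$$

$$2h=-\kappa\{F[X\epsilon\,\omega r]+G\}.\tag{S6}$$

The right side of (S5) is $M\,D^\circ|z|^4+O(|h|)$. Substituting (S4) and subtracting (2.5) gives

$$F\big[W\omega(1-\pi)\{\rho(\dot\alpha^TW)-\rho(\alpha^TW)\}\big]=O(|h|).$$

Taking the inner product with $\dot\alpha-\alpha$ shows that $|\alpha-\dot\alpha|=O(|h|)$. By (S4) and the definition of $G$, the expression in braces in (S6) is

$$F\big[X\epsilon\,\omega(1-\pi)\{\rho(\dot\alpha^TW)-\rho(\alpha^TW)\}\big]+O(|h|)=O(|h|).$$

Thus $|h|=O(\kappa|h|)$. For small $\kappa$ this forces $h=0$, and hence $\alpha=\dot\alpha$. ∎

## S2 Proof of Theorem 3.2

***Consistency and asymptotic normality***

The functions $\alpha$, $\delta$ and $y$ are built from $F$-averages of smooth parametric families of bounded functions. The construction uses finitely many smooth compositions, differentiations, integrations along segments, and solutions of equations with uniformly nonsingular Jacobians.

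For these families, $F_n-F$ is $O_p(n^{-1/2})$ uniformly on compact parameter sets, together with each derivative. By Taylor expansion, substituting $F_n$ changes each constructed function, and each of its derivatives, by a centered sample mean plus a uniform $O_p(n^{-1})$ term. The average log-likelihood therefore converges to $E[\ell_\xi]$ uniformly with two derivatives, and its gradient at any fixed point is asymptotically linear.

By Theorem 3.1, the maximum of $E[\ell_\xi]$ over the compact set $\{|\alpha(\xi)-\dot\alpha|\ge\varepsilon\}$ is strictly below its global maximum. With probability tending to one, $\widehat\xi$ lies outside this set. Its posterior mass is exponentially small, since every neighborhood of a maximizer has positive prior mass. This proves (a).

Under regularity, expansion of the score equation about the maximizer shows that $\widehat\xi$ is asymptotically linear. The expansion of $\alpha$ in $\xi$ and in $F_n$ then gives (b).

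***Efficiency***

In (c), the true law corresponds to a base point $\xi_0$, whichever covariate distribution is used in the construction. Moreover, $\alpha(\xi_0)=\dot\alpha$. The scores at $\xi_0$ have mean zero given all the covariates and labels, so the use of $F_n$ has no first-order effect.

Let $\mathcal J$ be the Fisher information at $\xi_0$. Then $\widehat\alpha$ has influence function $(\partial_\xi\alpha)\mathcal J^{-1}\nabla\ell$. Below, $d$ denotes differentiation at $\xi_0$ in some direction. Define

$$S^*=W\omega\nu_A(Y-p_A).$$

By the choice of $\omega$, moving the logits at rates $\omega\nu_a$ changes $\theta$ at rate one. Hence $S^*$ is a score for $\alpha$ in (1.1). It is orthogonal to functions of $(A,V)$, and by (2.4) it is orthogonal to the scores for the baseline risk. It is thus the efficient score, in agreement with Theorem 3.1 of Richardson et al. (2017).

Put $j=p_0$ for the RR and $j=1-(p_1-p_0)^2$ for the RD, and write $\langle f\rangle=F[W\omega(1-\pi)jf]$. In any direction,

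$$E[S^*\,d\ell]=F\big[W\omega(1-\pi)(e^{t-s}dq_1-dq_0)\big]=\langle d\theta_q\rangle.$$

The same calculation gives $\mathcal I=\langle W^T\rangle$. We claim that:

1. In every direction, $\mathcal I\,d\alpha=\langle d\theta_q\rangle$.
2. Every component of $S^*$ is a score of the working model.

The first claim says that the influence function is the projection of $\mathcal I^{-1}S^*$ onto the working scores. The second says that this projection is $\mathcal I^{-1}S^*$ itself.

For the RD, the first claim follows by differentiating (2.5). Its right side has zero derivative at $z=0$, and $dq_a^\circ=dq_a$.

For the RR, differentiate the equation obtained by setting (2.7) to zero at $\sigma^\circ$. Since $W$ is a subvector of $X$, this gives $\langle dt+d\theta_q^\circ-ds^\circ\rangle=0$. Equations (2.9) and (S2) then yield

$$
\begin{aligned}
\mathcal I\,d\alpha&=\langle ds-dt-(1-\kappa)(ds-ds^\circ)\rangle\\
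&=\langle d\theta_q^\circ+\kappa(ds-ds^\circ)\rangle=\langle d\theta_q\rangle.
\end{aligned}
$$

The last step uses $\partial\theta_q/\partial s=\kappa$ at $\xi_0$, which follows from (2.3).

For the second claim, fix $\lambda\in\mathbb R^{d_W}$. Take $d\sigma=\iota\lambda$ and $dz_1=(1-\iota\kappa)\lambda/\kappa^2$, and hold the other coordinates fixed. By (2.3), $d\eta_a=\lambda^TW\omega\nu_a$, and so $d\theta_q=\lambda^TW$.

In this direction $du=0$. For the RD, this holds because $G$ and $z\otimes z$ vanish to second order. For the RR, $d\theta_q=ds$, so (2.7) has zero derivative and $d\sigma^\circ=d\sigma$. Since also $u=0$, we obtain $d\delta=0$ and $dy=0$. The exposure factor thus contributes nothing, and $d\ell=\lambda^TS^*$. Both claims are proved.

Finally, with probability tending to one, the average log-likelihood is strongly concave on a fixed neighborhood of $\xi_0$ and bounded away from its maximum elsewhere. Taylor expansion and dominated convergence show that the posterior of $\sqrt n(\xi-\widehat\xi)$ tends to $N(0,\mathcal J^{-1})$. By the delta method, the limiting posterior variance for $\alpha$ is $(\partial_\xi\alpha)\mathcal J^{-1}(\partial_\xi\alpha)^T$. This is the variance of the influence function, namely $\mathcal I^{-1}$. ∎

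***Verification of Remark 3.1***

By Section S1, any maximizer has $\gamma=\gamma^*$, $u=0$, $q_a=p_a$ and $\sigma-\sigma'=\iota(\dot\alpha-\alpha')$. Then (2.2) gives $|\dot\alpha-\alpha'|=O(\kappa|\dot\alpha-\alpha'|)$. For small $\kappa$, the maximizer is therefore the true base point.

Now take a direction with $d\ell=0$. Comparing the two values of $\varsigma$ gives $dy=0$, whence $du=0$ and $d\gamma=0$. Also $d\eta_a=0$. It follows that $d\sigma'=\iota\,d\alpha'$ and, using (2.7) for the RR, that $d\sigma=0$. With $f=\kappa^2d\epsilon-\iota\kappa\,ds'$,

$$0=d\operatorname{logit}p_1'+f\omega e^{-s},\qquad 0=d\operatorname{logit}p_0'-f\omega+\kappa^2\omega\,db.$$

Regard these as identities in the distinguished component of $X$. Neither $f$ nor $p_a'$ involves that component, whereas $\omega e^{-s}$ is strictly monotone in it. Thus $f=0$ and $dp_1'=0$. Next, $db$ is affine in that component and $1/\omega$ is not, so $db=0$ and $dp_0'=0$. Hence $d\xi=0$, and $\mathcal J$ is nonsingular.

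## S3 Proofs of Theorems 4.1 and 4.2

***A common reduction***

Let $t_0$ be the logit of the propensity score under $P_0$. We use propensity scores $\pi_\tau=\operatorname{expit}(t_0+\tau T)$, where $\tau$ is scalar and $T$ is a linear combination of the components of $X$, chosen below.

Index the laws by $(\tau,p_0,p_1)$ for Theorem 4.1, and by $(\tau,\alpha,p_0)$ for Theorem 4.2, with the risks in $L^\infty(F)$. A neighborhood of $P_0$ then corresponds to an open set $\mathcal O$ in a Banach space. By the implicit function theorem, $\xi(P)$ is smooth on a sufficiently small such set.

In each proof we suppose that the conclusion fails on $\mathcal O$. We may then replace $\mathcal O$ by any nonempty open subset. Ranks are bounded and lower semicontinuous, so we may assume that the derivatives of $\xi$ and of $(\xi,\tau)$ have constant rank.

By the constant rank theorem, the image of $\xi$ is locally a submanifold. Restricting the criterion to it preserves the maximizers and the negative definiteness of the Hessian. We may therefore assume that $\xi$ is a submersion onto an open set of dimension at most $k$. Shrinking once more, we may assume that $\xi\mapsto\eta_\xi=(\eta_{\xi,0},\eta_{\xi,1})$ has constant rank. Let $\mathcal S_\xi$ be the range of its derivative $d\eta$, so that $\dim\mathcal S_\xi\le k$.

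Let $\mathcal J$ be minus the Hessian of $E_P[m_\xi]$ at $\xi(P)$. For a smooth function $f$ of $\xi$, put $v_f=\mathcal J^{-1}\nabla f$. Differentiating the equation $E_P[\nabla m_{\xi(P)}]=0$ shows that a change $(dp_0,dp_1)$ in the true risks changes $f(\xi(P))$ by

$$
F\big[(1-\pi_\tau)\,d\eta_0(v_f)\,dp_0+\pi_\tau\,d\eta_1(v_f)\,dp_1\big].\tag{S7}
$$

**Lemma S1.** *Suppose that, if $\tau=g(\xi)$ locally for a smooth function $g$, then at each point there is a direction $v$ with $d\eta(v)=0$ and $dg(v)\ne0$. Then $\mathcal O$ contains a curve along which $\tau$ is nonconstant while $\eta_\xi$ and $\mathcal S_\xi$ are constant.*

*Proof.* If $(\xi,\tau)$ has larger rank than $\xi$, take a curve in a level set of $\xi$ along which $\tau$ changes. Otherwise, $\tau=g(\xi)$ locally. By the constant rank theorem, there are coordinates for $\xi$ in which $\eta$ depends only on a first block, and the remaining block spans the kernel of $d\eta$. Varying the remaining block changes neither $\eta_\xi$ nor $\mathcal S_\xi$. By hypothesis, some such variation changes $g$. Lift it to $\mathcal O$ through a local section of the submersion. ∎

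***Proof of Theorem 4.1***

Choose $k+1$ support points of $X$, and choose $T$ to take distinct values $T_1,\dots,T_{k+1}$ at them. If the conclusion fails, then $\psi=f(\xi)$ on $\mathcal O$. The function $f$ is smooth because $\xi$ is a submersion.

Suppose that $\tau=g(\xi)$. Changing the risks leaves $\tau$ fixed, so (S7) gives $d\eta(v_g)=0$. On the other hand, $dg(v_g)=\nabla g^T\mathcal J^{-1}\nabla g>0$. Lemma S1 therefore applies. Let $\mathcal S$ be the constant space along the resulting curve.

The derivative of $\psi$ with respect to $p_1$ is a nonzero multiple of $F[dp_1]$. By (S7), $d\eta_1(v_f)$ is a nonzero multiple of $1/\pi_\tau$. The second coordinates of the elements of $\mathcal S$ thus include

$$1/\pi_\tau=1+e^{-t_0}e^{-\tau T}$$

for all $\tau$ in an interval.

These functions are continuous in $X$, so linear relations among them hold at every support point. Their values at our $k+1$ points span $\mathbb R^{k+1}$. Indeed, suppose that $\sum_i\lambda_i(1+e^{-t_{0i}}e^{-\tau T_i})=0$ on an interval. Independence of exponentials gives $\lambda_i=0$ whenever $T_i\ne0$. At most one coefficient remains, and it must also vanish. Hence $\dim\mathcal S\ge k+1$, a contradiction. ∎

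***Proof of Theorem 4.2***

Let $T$ be the component of $X$ without atoms. The function $a(\xi)$ is smooth, being the least squares coefficient of the working effect on $W$. If the conclusion fails, then $a(\xi(P))=\alpha$ on $\mathcal O$. Put $s=t_0+\tau T+\iota\,\alpha^TW$.

Changing $p_0$ at fixed $(\tau,\alpha)$ gives $\pi_\tau\,dp_1=e^s(1-\pi_\tau)\,dp_0$. Therefore, whenever $f(\xi(P))$ depends only on $(\tau,\alpha)$, (S7) implies

$$d\eta(v_f)=\varphi\cdot(-1,e^{-s})\quad\text{for some function }\varphi.\tag{S8}$$

A movement of the logits in the direction $(-1,e^{-s})$ increases the working effect at a strictly positive rate. That effect equals $a(\xi)^TW$. Hence $\varphi=0$ almost surely if and only if $da(v_f)=0$.

Suppose that $\tau=g(\xi)$. The gradients of $g$ and of the components of $a$ are linearly independent, because $(\tau,\alpha)$ varies freely. Their Gram matrix under $\mathcal J^{-1}$ is thus invertible. Some linear combination $f$ of these functions consequently has $dg(v_f)=1$ and $da(v_f)=0$. By (S8), $d\eta(v_f)=0$. Lemma S1 therefore applies.

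Along the resulting curve $\eta$ is constant, and so is $\alpha$. Apply (S8) to the first component $a_1$ of $a$, noting that $da_1(v_{a_1})>0$. For every $\tau$ in an interval, the fixed space $\mathcal S$ contains a nonzero element $\varphi_\tau\cdot(-1,e^{-s})$. Thus one finite-dimensional space of functions contains both $\varphi_\tau\ne0$ and $e^{-\tau T}\varphi_\tau$ for all these $\tau$.

Let $f_1,\dots,f_l$ be a basis of that space. For each such $\tau$, the $2l$ functions $f_j$ and $e^{-\tau T}f_j$ are linearly dependent. Evaluate them at independent draws $V_1,\dots,V_{2l}$ from $F$. Almost surely, the resulting determinant vanishes at every rational $\tau$ in the interval. Its Laplace expansion is

$$
\sum_{|U|=l}\pm\,\Delta_U\,\Delta_{U^c}\exp\Big\{-\tau\sum_{i\in U}T(V_i)\Big\},\qquad \Delta_U=\det\big(f_j(V_i)\big)_{i\in U,\;j\le l},
$$

where $U$ ranges over subsets of $\{1,\dots,2l\}$.

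Since $T$ has no atoms, the exponents for different $U$ are almost surely distinct. Hence $\Delta_U\Delta_{U^c}=0$ almost surely. But these two determinants are independent, and each has second moment $l!\det\big(F[f_if_j]\big)>0$. This is a contradiction. ∎
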